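# The price of average coverage in multiobjective integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Boland, Charkhgard and Savelsbergh judge a partial frontier, among other things, by the average distance from the missing nondominated points to the points already found. We determine how many single-objective integer programs (IPs) a black-box criterion space search method must solve, in the worst case, to bring this distance down to $\Delta$ using nondominated points only. Let the objective values lie in $\{0,\dots,M-1\}$, and let $\Delta\ge1$ be at most a small constant times $M$. For three objectives, $\Theta(M^2/\Delta^{4/3})$ IPs are necessary and sufficient for randomized methods with success probability $3/4$, whereas deterministic methods need $\Theta(M^2/\Delta)$. We also obtain tight bounds for every fixed number $p\ge3$ of objectives and, for randomized methods, in terms of the size of the frontier. On an explicit instance, the L-shape search method solves $\Omega(M^2)$ IPs before the distance falls below $M/8$.

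**Mathematics Subject Classification** 90C29 · 90C10 · 68Q25

## 1 Introduction

An exact method for a multiobjective integer program is often stopped before it has finished, and the points found so far then stand in for the nondominated frontier. Boland et al. [1] designed the L-shape search method (LSM) for triobjective problems with this use in mind. In their experiments, LSM attains good *average coverage* early: a typical nondominated point is soon close to one that has been found. We ask to what extent any method can guarantee this behavior.

Two things make such a guarantee difficult.

1. The reported points must be nondominated. A feasible point in a given cube is easy to find, but it may be dominated by a point far from the cube.
2. The average is taken over the unknown frontier. A region may be neglected only if it holds a small share of the nondominated points.

Our main contribution is a pair of matching bounds. Fix the number of objectives $p\ge3$, and suppose that each objective takes values in $\{0,\dots,M-1\}$. Let the target distance $\Delta$ be an integer with $1\le\Delta\le cM$, where $c=1/(18p^2)$. We consider methods that learn about the instance only by solving IPs formulated in the criterion space, and we count these IPs.

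- For randomized methods with success probability $3/4$, the optimal worst-case number is
$$\Theta\big((M/\Delta)^{p-1}\Delta^{\gamma}\big),\qquad \gamma=\frac{(p-1)(p-2)}{2p-3}.$$
- If the frontier is known to have between $N$ and $2^pN$ points, where $N\le(cM)^{p-1}$, the optimal randomized number is
$$\Theta\Big(\min\Big\{N,\ (M/\Delta)^{p-1}\big(M^{p-1}/N\big)^{\frac{p-2}{p-1}}\Big\}\Big).$$

For comparison, deterministic methods need $\Theta((M/\Delta)^{p-1}\Delta^{p-2})$ IPs in the worst case, and $O((M/\Delta)^{p-1})$ well-chosen points always meet the target.

The lower bounds allow any objective function and any number of disjunctive constraints on the objective values. Hence no shape more elaborate than the L-shape can circumvent them. For $p=3$, the upper bounds use only the rectangle search of [1], with the roles of the objectives permuted. For $p\ge4$, the randomized method also uses the IPs of Sylva and Crema [12] to enumerate small frontiers.

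For three objectives and $\Delta$ a small fixed fraction of $M$, the best randomized method thus needs $\Theta(M^{2/3})$ IPs and the best deterministic method needs $\Theta(M)$. We show that LSM can need $\Omega(M^2)$. The same example shows that the quadratic bound in [1, Theorem 14] has the right order.

Section 2 defines the model, and Sect. 3 discusses earlier work. Section 4 presents the randomized method, and Sect. 5 proves that it is optimal up to a constant factor. Section 6 gives the example for LSM, and Sect. 7 concludes.

## 2 Preliminaries

Consider the problem $\min_{x\in\mathcal X}(z_1(x),\dots,z_p(x))$. Write $[M]=\{0,\dots,M-1\}$ and assume that $\mathcal Y=z(\mathcal X)$ is a nonempty subset of $[M]^p$. Vectors are compared componentwise. A point $y\in\mathcal Y$ is *nondominated* if no other $y'\in\mathcal Y$ satisfies $y'\le y$. The set of these points is the frontier $\mathcal Y_N$.

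Throughout, $p\ge3$ is fixed, constants in asymptotic notation depend only on $p$, and
$$q=p-1,\qquad \theta=\frac{p-2}{p-1}.$$
The unit vectors are $e_1,\dots,e_p$, and $\mathbf 1$ is their sum.

**Observation 1** Two nondominated points that agree in $p-1$ coordinates are equal. In particular, $|\mathcal Y_N|\le M^q$.

**Definition 2** Let $\emptyset\ne A\subseteq\mathcal Y_N$, and let $d(y,A)$ be the Euclidean distance from $y$ to $A$. The *average coverage* of $A$ is
$$\operatorname{cov}(A)=\frac{1}{|\mathcal Y_N\setminus A|}\sum_{y\in\mathcal Y_N}d(y,A),$$
with $\operatorname{cov}(\mathcal Y_N)=0$.

This is the quantity $\hat f^a$ of [1, Sect. 7.2]. It is reported there after division by a scale factor that depends only on the instance, which we omit. All our results also hold, with the same proofs, if the denominator is $|\mathcal Y_N|$.

**Definition 3** A *search* is an ordered list of points of $[M]^p$. Its answer is the first listed point that belongs to $\mathcal Y$, or *Null* if there is none. A *method* is given $M$ and $\Delta$, makes searches adaptively, and outputs a nonempty set $A$ of points that it has received as answers. It *succeeds* if $A\subseteq\mathcal Y_N$ and $\operatorname{cov}(A)\le\Delta$.

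The *cost* of a method is the largest number of searches it makes on any run. A deterministic method must succeed on every instance. A randomized method must succeed with probability at least $3/4$ on every instance.

Definition 3 covers every IP over $\mathcal X$ whose objective and added constraints involve $x$ only through $z(x)$, with any auxiliary variables. To obtain the list, order the points admitted by the added constraints by their best objective value, breaking ties lexicographically. Our lower bounds apply to a solver that breaks ties in this way, and our upper bounds hold for any tie-breaking.

Every nonempty subset of $[M]^p$ arises as $\mathcal Y$ for a 0–1 program. Take one variable per grid point, require the variables to sum to one, and fix the unwanted ones to zero. In this program $x$ carries no information beyond $z(x)$. We therefore specify instances by their sets $\mathcal Y$.

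Our method uses two standard operations.

1. $\mathrm{Min}_j(u)$ minimizes $z_j(x)$ subject to $x\in\mathcal X$ and $z_k(x)\le u_k$ for all $k\ne j$. If it finds a point, a second IP minimizes $\sum_k z_k(x)$ among the feasible points below it, so that the result is nondominated. For $p=j=3$, this is 2D-NDP-Search of [1].
2. $\mathrm{Below}(u)$ returns a nondominated point $y\le u$, or *Null* if no feasible point is at most $u$. It calls $\mathrm{Min}_p(u)$ and checks whether $y_p\le u_p$.

Finally, define
$$B(N)=(M/\Delta)^q\,(M^q/N)^{\theta},\qquad N^*=(M/\Delta)^q\Delta^\gamma .$$
The function $B$ is decreasing. Since $(q-\gamma)\theta=\gamma$, we have $B(N^*)=N^*$.

## 3 Review of existing bounds

### 3.1 Complete frontiers

We use two published results. For any $p$, the method of Sylva and Crema [12] generates $\mathcal Y_N$ with $|\mathcal Y_N|+1$ IPs, whose size grows with the number of points found. For $p=3$, the quadrant shrinking method [2] does so with at most $3|\mathcal Y_N|+1$ IPs, using only $\mathrm{Min}_3$.

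The first linear bound for three objectives without disjunctions is due to Dächert and Klamroth [4]. LSM solves at most $(|\mathcal Y_N|-1)^2+3|\mathcal Y_N|$ IPs [1, Theorem 14]. Ehlers [5] gives upper and lower bounds for enumeration with a feasibility oracle.

### 3.2 Approximate frontiers

Sayın [11] studied the maximum distance from the frontier to a representation. Average distances were used by Czyżak and Jaszkiewicz [3], and are common in evolutionary computation under the name inverted generational distance. Warnow [14] gives a recent account of quality measures.

For two objectives, the box algorithm of Hamacher et al. [6] provides a coverage guarantee. The work closest to ours is that of Kuhn and Ruzika [9] and of Kirlik and Sayın [8]. The former bound the number of iterations needed to reach a given maximum distance with three objectives, but their representation may contain dominated points. The latter enforce nondominance by solving bilevel subproblems. We know of no earlier tight bound for average coverage.

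Several ingredients of our proofs are familiar. Counting grid cells along diagonals is standard for $\epsilon$-Pareto sets [10], and indistinguishable instances are used in that setting by Vassilvitskii and Yannakakis [13]. Sums of distances are commonly estimated on nested grids (e.g., [7]). The passage from random instances to randomized methods is Yao's principle [15].

## 4 The random probing method

Rounding $M$ up to a power of two changes $B(N)$ and $N^*$ by constant factors. In this section we therefore assume that $M$ is a power of two.

### 4.1 High-level description

The method divides the criterion space into cubes and tries to find one nondominated point in each cube that contains many. To do so it uses *probes*. A probe fixes $p-2$ objective bounds at random. It then raises the other two bounds, one after the other, for as long as no feasible point outside the cube satisfies all the bounds.

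Suppose that a cube of side $L$ contains $\rho L^q$ nondominated points. Guessing $p-1$ coordinates of such a point succeeds with probability $\rho$. The key fact, Proposition 7, is that a probe succeeds with probability $\Omega(\rho^\theta)$, however the points are arranged. Probing on coarser grids as well limits the harm done by the cubes that are missed.

### 4.2 Detailed description

For a power of two $L\le M$, partition $[M]^p$ into $(M/L)^p$ cubes of the form $\ell+[L]^p$.

**Proposition 4** *With $O((M/L)^q)$ searches one can list at most $p(M/L)^q$ cubes, called candidates, that together contain $\mathcal Y_N$.*

*Proof* Call a cube *reached* if some feasible point is at most its upper corner. One call to $\mathrm{Min}_p$ for each choice of the first $q$ coordinates of an upper corner determines all reached cubes. The cubes fall into at most $p(M/L)^q$ diagonals in direction $\mathbf 1$. Take the first reached cube, if any, on each diagonal.

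If a cube contains $y\in\mathcal Y_N$, then it is reached. No earlier cube on its diagonal is reached, because the upper corner of such a cube is smaller than $y$ in every coordinate. □

Thus $O((M/\Delta)^q)$ nondominated points always suffice for average coverage $\Delta$. The difficulty lies in finding them.

Fix a cube $Q=\ell+[L]^p$, and define
$$F_k=\{y\in\mathcal Y:y_k<\ell_k\},\qquad D=\{u\in Q:\text{no }y\in F_1\cup\dots\cup F_p\text{ satisfies }y\le u\}.$$
The following facts are immediate.

**Observation 5** (a) If $u\in D$, $v\in Q$ and $v\le u$, then $v\in D$. (b) $\mathcal Y_N\cap Q\subseteq D$. (c) If $u\in D$, every feasible point $y\le u$ lies in $Q$.

Let $u^{(k)}$ be $u$ with its $k$th coordinate replaced by $\ell_k-1$. A point $u\in Q$ belongs to $D$ exactly when $\mathrm{Below}(u^{(k)})$ returns *Null* for every $k$.

To *raise* $u\in D$ in direction $j$ is to increase $u_j$ as far as possible while staying in $D$. Points of $F_j$ cannot obstruct this, since such a point would already be at most $u$. The new value of $u_j$ is therefore the minimum of $\ell_j+L-1$ and the numbers $y_j-1$, where $y$ ranges over the points returned by $\mathrm{Min}_j(u^{(k)})$ for $k\ne j$.

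A *probe* of $Q$ is a triple $(j,k,a)$, where $j\neq k$ and $a$ assigns a value $a_i\in\ell_i+[L]$ to each $i\notin\{j,k\}$. Its *plane* is the set of points of $Q$ that agree with $a$. There are $p(p-1)L^{p-2}$ probes. Algorithm 1 executes one of them with $O(1)$ searches.

> **Algorithm 1:** Probe$(Q,j,k,a)$
>
> 1. Let $u$ agree with $a$, and set $u_j=\ell_j$ and $u_k=\ell_k$.
> 2. If $u\notin D$, return *Null*.
> 3. Raise $u$ in direction $j$, and then in direction $k$. Call the result the *end point*.
> 4. Return $\mathrm{Below}(u)$.

A probe is *successful* if it does not return *Null*. By Observation 5(c), it then returns a point of $\mathcal Y_N\cap Q$.

**Proposition 6** *Let $v\in D$, and let $v'$ be obtained by raising $v$ in direction $j$. There is a probe $(j,k,a)$ whose plane contains $v$ and whose end point $u$ satisfies $u\ge v$ and $u_j=v'_j$.*

*Proof* If $v'+e_j\notin Q$, choose any $k\ne j$. Otherwise, choose $k$ and $y\in F_k$ with $y\le v'+e_j$. Here $k\ne j$, since $y\in F_j$ would give $y\le v'$.

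Let $a$ agree with $v$. The starting point of the probe is at most $v$, so it lies in $D$. Let $v''$ be $v'$ with its $k$th coordinate replaced by $\ell_k$. Then $v''\in D$. However, $v''+e_j\notin D$: either it is outside $Q$, or it is at least $y$ because $y_k<\ell_k$. Hence the first raise ends at $v''$. Since $v'\in D$, the second raise ends at a point $u\ge v'$ with $u_j=v'_j$. □

**Proposition 7** *If $Q$ contains $m$ nondominated points, then at least $m^{\theta}$ of its probes are successful.*

*Proof* Assume $m\ge1$, and let $G$ be the number of successful probes. Put
$$U=\{v\in D: v\ge y\text{ for some }y\in\mathcal Y_N\cap Q\}.$$
For $v\in U$, every probe supplied by Proposition 6 is successful. By Observation 5(b), $U$ is nonempty, so $G\ge1$. Let $t=\lfloor G^{1/(p-2)}\rfloor$, and consider any $y\in\mathcal Y_N\cap Q$.

We first show that $y+t\mathbf 1\notin D$. Otherwise, all $(t+1)^p$ points of $y+\{0,\dots,t\}^p$ lie in $U$, and each is in the plane of a successful probe. A plane contains at most $(t+1)^2$ of these points. This gives $G\ge(t+1)^{p-2}$, contrary to the choice of $t$.

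Consequently, there is a smallest $j$ with $y+t(e_1+\dots+e_j)\notin D$. Set
$$v=y+t(e_1+\dots+e_{j-1}).$$
Then $v\in U$ and $v+te_j\notin D$. Assign $y$ to a probe that Proposition 6 supplies for $v$ and $j$. This probe is successful, and its end point $u$ satisfies
$$u_j-t<v_j\le u_j .$$

Now fix a successful probe $(j,k,a)$. Its index $j$ determines the translation from $y$ to $v$. Hence all points $y$ assigned to it agree in the $p-2$ coordinates other than $j$ and $k$. Their $j$th coordinate $y_j=v_j$ takes at most $t$ values. By Observation 1, at most $t$ points are assigned to the probe. Therefore
$$m\le tG\le G^{(p-1)/(p-2)}. \qquad\square$$

Algorithm 2 applies probes on nested grids. Its parameters are a power of two $L\le M$ and a positive integer $r$.

> **Algorithm 2:** Random probing$(L,r)$
>
> 1. Initialize $A$ with the point $\mathrm{Below}((M-1)\mathbf 1)$.
> 2. For each $s\ge0$ with $L_s:=2^sL<M$, list the candidate cubes of side $L_s$.
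> 3. In each candidate of side $L_s$, execute $r_s:=2^sr$ probes, chosen independently and uniformly. If any is successful, add one of the returned points to $A$.
> 4. Return $A$.

**Proposition 8** *Algorithm 2 makes $O(r(M/L)^q)$ searches. It returns a set $A\subseteq\mathcal Y_N$ with $|A|\le2p(M/L)^q$ and*
$$\mathbb E\sum_{y\in\mathcal Y_N}d(y,A)\le pL\big(|\mathcal Y_N|+2p^6M^qr^{-1/\theta}\big).$$

*Proof* Level $s$ has at most $p(M/L)^q2^{-sq}$ candidates. Since $q\ge2$, summing geometric series gives the bounds on the number of searches and on $|A|$.

Consider a candidate at level $s$ that contains $m$ nondominated points. By Proposition 7, all its executed probes fail with probability at most $e^{-\lambda}$, where
$$\lambda=\frac{r_s\,m^\theta}{p^2L_s^{p-2}}.$$
Since $1<1/\theta\le2$, we have $\lambda^{1/\theta}e^{-\lambda}\le1$. Solving for $m$ therefore gives
$$me^{-\lambda}=L_s^q\,(p^2/r_s)^{1/\theta}\lambda^{1/\theta}e^{-\lambda}\le p^4L_s^q\,r_s^{-1/\theta}.$$
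Let $X_s$ be the total number of nondominated points in the level-$s$ candidates whose probes all fail. Summing over the candidates yields $\mathbb EX_s\le p^5M^qr_s^{-1/\theta}$.

For $y\in\mathcal Y_N$, let $s(y)$ be the least $s\ge0$ such that the cube of side $2^sL$ containing $y$ meets $A$. It exists because the cube of side $M$ meets $A$. Then
$$d(y,A)\le p\,2^{s(y)}L=pL\Big(1+\sum_{s<s(y)}2^s\Big),$$
and $y$ is counted in $X_s$ for every $s<s(y)$. Hence
$$\mathbb E\sum_{y\in\mathcal Y_N} d(y,A)\le pL\Big(|\mathcal Y_N|+p^5M^qr^{-1/\theta}\sum_{s\ge0}2^{-s/(p-2)}\Big).$$
The last series is at most $2(p-2)$, since $1-2^{-x}\ge x/2$ on $[0,1]$. □

Set $C=4p(48p^7)^q$. We make no attempt to optimize constants.

**Corollary 9** *Let $1\le\Delta\le M$. Given a number $N$ with $C(M/\Delta)^q\le N\le|\mathcal Y_N|$, one can succeed with probability at least $3/4$ using $O(B(N))$ searches.*

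*Proof* Since $N\le M^q$, we have $B(N)\ge(M/\Delta)^q$. If $\Delta<24p^7$, call $\mathrm{Min}_p$ for all $M^q$ choices of its bounds. This finds all of $\mathcal Y_N$ at cost $O(B(N))$.

Otherwise, run Algorithm 2 with $L$ the largest power of two not exceeding $\Delta/(24p^7)$, and with $r=\lceil(M^q/N)^\theta\rceil$. The cost is $O(B(N))$. By Proposition 8, $|A|\le|\mathcal Y_N|/2$, and the expected sum of distances is at most $3p^7L|\mathcal Y_N|$. Thus $\mathbb E\operatorname{cov}(A)\le6p^7L\le\Delta/4$, and Markov's inequality completes the proof. □

**Theorem 10** *Let $1\le\Delta\le M$.*

*(a) There is a randomized method of cost $O(N^*)$.*

*(b) For instances known to satisfy $N\le|\mathcal Y_N|\le2^pN$, there is a randomized method of cost $O(\min\{N,B(N)\})$.*

*(c) There is a deterministic method of cost $O(M^q/\Delta)$.*

*Proof* By *enumeration* we mean the method of [2] if $p=3$, and that of [12] otherwise. It takes at most $3|\mathcal Y_N|+1$ searches.

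(a) Let $N_0=\lceil CN^*\rceil$, and run the enumeration for at most $3N_0+1$ searches. If it finishes, output $\mathcal Y_N$. Otherwise $|\mathcal Y_N|>N_0$. In that case, output the set obtained from Corollary 9 with $N=N_0$, and note that $B(N_0)\le B(N^*)=N^*$.

(b) If $N\le CB(N)$, enumerate. Otherwise $N>CB(N)\ge C(M/\Delta)^q$, and Corollary 9 applies.

(c) If $\Delta<p$, enumerate. Otherwise, let $L$ be the largest power of two not exceeding $\Delta/p$, and execute every probe of every candidate of side $L$. By Proposition 7, this finds a nondominated point in each cube that contains one. The cost is $O((M/L)^qL^{p-2})=O(M^q/\Delta)$. □

## 5 Lower bounds

### 5.1 The instances

We hide a large cluster of nondominated points among many clusters that look the same but are dominated. Each decoy is dominated by a single distant point, so the decoys add little to the size of the frontier. Each cluster also has two possible positions, which prevents one search from examining many clusters at once.

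Let $\Delta$ be an integer with $1\le\Delta\le cM$, where $c=1/(18p^2)$. Put
$$L=6\Delta,\qquad K=\lfloor M/(3p^2L)\rfloor .$$
Then $K\ge1$ and $KL\ge M/(6p^2)$. The construction has three positive integer parameters, which must satisfy
$$w\le L,\qquad n\le\lfloor L/w\rfloor^{p-2},\qquad g\le K^q .$$

Let $b=2\lfloor L/w\rfloor$. A *slot* is a vector
$$\sigma=\Big(i_1,\dots,i_{p-2},\ (p-2)(b-1)-\sum_{k}i_k\Big)\in\mathbb Z^q,\qquad i_1,\dots,i_{p-2}\in[b].$$
Its *base* is the point $(w\sigma,0)$. Its *roof* consists of the $w^q$ points
$$\Big(w\sigma+\alpha,\ 2pL-\sum_k\alpha_k\Big),\qquad\alpha\in[w]^q .$$
All these points lie in $[0,2pL]^p$, and every roof point has last coordinate at least $L$. There are $b^{p-2}\ge2n$ slots. Fix $n$ disjoint pairs of slots, and label the members of each pair $0$ and $1$.

A *block* is a translate of this configuration. We take $g$ blocks, translated by distinct vectors of the form
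$$3pL\Big(i_1,\dots,i_q,\ q(K-1)-\sum_ki_k\Big),\qquad i_1,\dots,i_q\in[K].$$
All coordinates are then nonnegative and smaller than $3p^2LK\le M$.

An instance is specified by two bits $\xi_P$ and $\eta_P$ for each of the $gn$ pairs $P$. From the pair $P$, the set $\mathcal Y$ contains the base of slot $\xi_P$ and the roof of slot $\xi_P\oplus\eta_P$. It contains no other points. We call $P$ *exposed* if $\eta_P=1$.

**Proposition 11** *The frontier consists of the $gn$ feasible bases and the feasible roofs of the exposed pairs. A roof point is at distance at least $L$ from every base and from every point of another block.*

*Proof* Distinct slots have the same coordinate sum, so each exceeds the other in some coordinate. As $0\le\alpha_k<w$, points of distinct slots in a block are incomparable. The same argument applies to the translation vectors. It shows that points of distinct blocks are incomparable and at least $pL$ apart. Within a slot, the roof points have equal coordinate sums and are therefore incomparable, while the base dominates all of them. The distance between roofs and bases in one block follows from their last coordinates. □

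### 5.2 What a search can reveal

Choose the bits $\xi_P$ independently and uniformly. Choose the vector $\eta$ independently of them, from any distribution.

We answer a search by scanning its list in order. Points that belong to no pair are skipped. When the scan meets a point of a pair that has not been met before, in this or an earlier search, we *open* the pair and reveal both of its bits. The scan stops at the first feasible point. Every answer other than *Null* thus belongs to an opened pair, and the run of a deterministic method depends only on the bits of the pairs that it opens.

**Proposition 12** *A deterministic method of cost at most $T$ opens at most $2T$ pairs in expectation.*

*Proof* Condition on all bits revealed so far. For an unopened pair $P$, the bit $\xi_P$ is uniform and independent of $\eta_P$, so $\xi_P\oplus\eta_P$ is uniform too. The point that causes $P$ to be opened is therefore feasible with probability $1/2$, whether it is a base or a roof point. Each opening thus ends the current search with conditional probability $1/2$. Hence a search opens at most two pairs in expectation. □

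**Proposition 13** *Suppose that $n\le w^q$. In each block, independently, expose exactly one pair chosen uniformly at random. A deterministic method of cost $T\le gn/64$ succeeds with probability at most $1/4$.*

*Proof* Call a block *solved* if its exposed pair is opened. Call an opening *early* if fewer than $n/2$ pairs of its block were opened before it.

In a block that is not yet solved, the exposed pair is uniformly distributed among the unopened pairs. An early opening therefore solves a block with conditional probability at most $2/n$. A block solved in any other way has received at least $n/2$ openings. If $Z$ denotes the total number of openings, the expected number of solved blocks is consequently at most
$$\frac2n\,\mathbb EZ+\frac2n\,\mathbb EZ\le\frac{8T}{n}\le\frac g8 .$$
By Markov's inequality, with probability at least $3/4$, at least $g/2$ blocks remain unsolved.

Suppose that this happens and that $A\subseteq\mathcal Y_N$. In an unsolved block, $A$ can contain only bases. By Proposition 11, each of the $w^q$ nondominated roof points of such a block is at distance at least $L$ from $A$. Since $|\mathcal Y_N|=g(n+w^q)\le2gw^q$, we obtain
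$$\operatorname{cov}(A)\ge\frac{(g/2)\,w^qL}{2gw^q}=\frac L4>\Delta. \qquad\square$$

### 5.3 Optimality

**Theorem 14** *Fix $p\ge3$, let $c=1/(18p^2)$, and let $\Delta$ be an integer with $1\le\Delta\le cM$. For methods in the sense of Definition 3, the following hold.*

*(a) The least cost of a randomized method is $\Theta\big((M/\Delta)^{p-1}\Delta^{(p-1)(p-2)/(2p-3)}\big)$.*

*(b) Let $N$ be an integer with $1\le N\le(cM)^{p-1}$. On instances known to satisfy $N\le|\mathcal Y_N|\le2^pN$, the least cost of a randomized method is $\Theta(\min\{N,B(N)\})$.*

*(c) The least cost of a deterministic method is $\Theta(M^{p-1}/\Delta)$.*

*Proof* Theorem 10 gives the upper bounds. We prove the lower bounds, starting with (b).

(b) Choose
$$g=\min\{N,K^q\},\qquad w=\lceil(N/g)^{1/q}\rceil,\qquad n=\min\{w^q,\lfloor L/w\rfloor^{p-2}\}.$$
Since $N\le(KL)^q$, we have $w\le L$. Moreover, $N\le gw^q\le2^qN$. Every instance in Proposition 13 therefore satisfies $N\le|\mathcal Y_N|\le2^pN$.

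By averaging over its random choices, a randomized method of cost at most $gn/64$ succeeds with probability at most $1/4$ on the random instance. The same then holds on some fixed instance. It remains to bound $gn$.

If $n=w^q$, then $gn\ge N$. Otherwise $w>1$, so $g=K^q$ and $w\le2N^{1/q}/K$. In that case,
$$gn\ge K^q\Big(\frac{L}{2w}\Big)^{p-2}\ge K^q\Big(\frac{KL}{4N^{1/q}}\Big)^{p-2}=\Omega(B(N)).$$

(a) Apply (b) with $N=\lfloor c^qN^*\rfloor$. We have $N\ge1$ because $cM\ge\Delta$, and $N\le(cM)^q$ because $\gamma\le q$. Since $B(N)\ge B(N^*)=N^*$, the resulting bound is $\Omega(N^*)$.

(c) Take $w=1$, $n=L^{p-2}$ and $g=K^q$, so that $gn=\Omega(M^q/\Delta)$. Consider a deterministic method of cost at most $gn/4$. By Proposition 12 with $\eta=0$, there is a choice of $\xi$ for which it opens at most $gn/2$ pairs.

Keep this $\xi$ and expose all the unopened pairs, of which there are $h\ge gn/2$. The run does not change, and the only nondominated points it receives are bases. If its output $A$ is contained in $\mathcal Y_N$, then
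$$\operatorname{cov}(A)\ge\frac{hL}{gn+h}\ge\frac L3>\Delta.$$
Hence the method fails on this instance. □

For $p=3$, the three bounds are
$$\Theta\Big(\frac{M^2}{\Delta^{4/3}}\Big),\qquad \Theta\Big(\min\Big\{N,\frac{M^3}{\Delta^2\sqrt N}\Big\}\Big),\qquad\Theta\Big(\frac{M^2}{\Delta}\Big).$$
Part (b) identifies a threshold. For frontiers with up to about $N^*$ points, guaranteeing average coverage $\Delta$ costs a constant fraction of complete enumeration. Beyond that size, the task becomes easier as the frontier grows.

## 6 An example

We now run LSM, as specified in Algorithms 1 and 2 of [1], with any tolerance $0<\epsilon\le1$ and any valid initial bounds. Recall that LSM works in the plane of the first two objectives, minimizes $z_3$ in each call, and explores its queued rectangles in nonincreasing order of area.

Let $w\ge2$, $n=w^2$ and $M=6n+1$. The set $\mathcal Y$ consists of the points in Table 1.

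**Table 1** The instance

| Point | $z_1$ | $z_2$ | $z_3$ | Range |
|---|---|---|---|---|
| $a$ | $2n+2+w$ | $0$ | $0$ | |
| $b$ | $2n+2$ | $w$ | $1$ | |
| $s^i$ | $2n+2-2i$ | $2n+i$ | $1+i$ | $1\le i\le n$ |
| $t^j$ | $0$ | $2n+1-j$ | $n+1+j$ | $1\le j\le n$ |
| $h^{\alpha\beta}$ | $2n+2+\alpha$ | $\beta$ | $6n-\alpha-\beta$ | $\alpha,\beta\in[w]$ |

The points $h^{\alpha\beta}$ have equal coordinate sums. In every other pair of points, the one with smaller $z_3$ has larger $z_1$ or larger $z_2$. All $3n+2$ points are therefore nondominated.

**Proposition 15** *On this instance, with or without the enhancements of [1, Sect. 5], LSM solves at least*
$$n^2=\frac{(M-1)^2}{36}=\frac{(|\mathcal Y_N|-2)^2}{9}$$
*IPs before it finds any point $h^{\alpha\beta}$. Until then, every nonempty set of points that it has found has average coverage at least $M/8$.*

*Proof* In the initial rectangle, LSM first finds $a$. The elbow of the resulting L-shape has second coordinate $0$. Each subsequent L-shape search thus asks for a point whose first coordinate is smaller than that of the elbow. These searches return $b,s^1,\dots,s^n,t^1$ and then *Null*. They queue, respectively, the rectangles
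$$\begin{aligned}
H&=[2n+2,\ 2n+2+w-\epsilon]\times[0,\ w-\epsilon],\\
R_i&=[2n+2-2i,\ 2n+4-2i-\epsilon]\times[0,\ 2n+i-\epsilon]\qquad(1\le i\le n),\\
R'&=[0,\ 2-\epsilon]\times[0,\ 2n-\epsilon].
\end{aligned}$$
The area of $R_i$ increases with $i$ and exceeds the areas of $H$ and $R'$. Hence LSM next explores $R_n,\dots,R_1$, in that order.

The only feasible points that satisfy the two upper bounds of $R_i$ are $t^1,\dots,t^n$, and they all lie to the left of $R_i$. LSM receives them one at a time, lowering the top of $R_i$ after each, and queues no new rectangle. In total, this gives $n^2$ calls that return a point $t^j$.

The enhancements skip such a call only if an earlier call, over a region containing the present one, returned the same point. An earlier call that returned $t^j$ was either the L-shape search with elbow $(2,0)$ or a call for some $R_{i'}$ with $i'>i$. Neither region contains the present upper corner. Hence each of the $n^2$ calls solves an IP.

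Finally, each of the $n$ points $h^{\alpha\beta}$ has $z_3\ge5n+2$, while every other point has $z_3\le2n+1$. As long as no $h^{\alpha\beta}$ has been found, the average coverage is at least $n(3n+1)/(3n+2)\ge M/8$. □

## 7 Conclusion

For every fixed $p\ge3$ and every integer $1\le\Delta\le cM$, we have determined, up to a constant factor, the number of black-box searches needed to guarantee average coverage $\Delta$. Randomization saves a polynomial factor in $\Delta$. For three objectives, rectangle searches already achieve the optimal order. These are worst-case statements about the number of IPs, and they do not conflict with the good performance of LSM on the benchmarks in [1].

Two questions remain. (1) For $p\ge4$, our enumeration step uses IPs with many disjunctions, and we do not know the optimal randomized cost when only bounds on the objectives may be added. (2) The uniformity indicator of [1] also depends on how the unknown nondominated points are distributed, and the cost of guaranteeing it has yet to be determined.
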